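# A Phase Transition in the Estimation of Sparse Vector Autoregression via Penalized Gaussian Precision Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a sparse Gaussian VAR(1) can be recovered from a penalized Gaussian likelihood (Stein's loss) estimator of the precision matrix of two consecutive observations, as proposed by Poignard and Asai (2021). The penalty is the LASSO, or the SCAD or MCP within a region where the criterion is convex. The transition matrix has spectral norm at most $\rho<1$, also after standardization, and at most $r$ non-zero entries per row and column, with $r$ a power of two. Its graph grows at rate at most $r$, and the innovations are independent with variances in a wide enough fixed range. For a dimension $T^b$, where $T$ is the sample size and $b\ge2$, we prove that the worst-case Kullback–Leibler forecast loss per series under oracle tuning is $T^{-1+o(1)}$ if $r\rho^2<1$. If $r\rho^2>1$, it is $T^{-\gamma+o(1)}$ with $\gamma=\log(\rho^{-2})/\log(r\rho^{-2})<1/2$. In the latter case no tuning recovers the support of the least favourable model, although its non-zero coefficients are bounded away from zero.

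**Keywords:** graphical LASSO; lower bound; sparse structural vector autoregression; support recovery.

## 1 Introduction

A sparse vector autoregression (VAR) with $N$ series and $T$ observations is usually fitted by penalized regression. With $r$ non-zero coefficients per equation, the LASSO has a squared error of order $r\log(N)/T$ per equation: see Basu and Michailidis (2015) and Kock and Callot (2015). The graphical approach to structural VAR (SVAR) models, as in Oxley, Reale and Tunnicliffe-Wilson (2009), starts instead from the precision matrix $\Theta_0$ of the stacked current and lagged variables. Poignard and Asai (2021) turned it into a high-dimensional method: estimate $\Theta_0$ under a LASSO, SCAD or MCP penalty, and read the SVAR parameters off the result. Building on Ravikumar, Wainwright, Raskutti and Yu (2011) and Loh and Wainwright (2017), they obtained error bounds and support recovery in terms of the number $k_0$ of non-zero entries of $\Theta_0$.

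Their method is motivated by identifying sparsity of $\Theta_0$ with sparsity of the SVAR. The two notions differ. The block of $\Theta_0$ indexed by the lagged variables contains an inverse stationary covariance, which can be dense for a sparse VAR, as Krampe, Kreiss and Paparoditis (2021) observed. Dettaa and Wang (2024) made a similar point about local projections. That block is only a nuisance, however, so one may hope that the SVAR parameters are still estimated at the sparse rate.

The closest earlier work is that of Yuan and Zhang (2014). They remarked that a dense predictor block affects the other blocks of a joint graphical LASSO, and they proposed an estimator that avoids it. Meinshausen (2008) gave a fixed-dimensional example of inconsistent graph selection by the graphical LASSO. Reale et al. (2026) studied SVAR links lost through cancellation in bivariate models. To our knowledge, no earlier result gives a lower bound on the rate lost to the nuisance block, or the point at which the loss begins.

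We obtain both for the Stein's loss estimator in Gaussian VAR(1) models with independent innovations, at most $r$ non-zero coefficients per row and column, and spectral norm at most $\rho$. The results are as follows.

- If all absolute row sums of the transition matrix are below one, which holds when $r\rho^2<1$, the nuisance block is harmless and the sparse rate is attained.
- If $r\rho^2>1$ and $r$ is a power of two, we construct a model on which the rate is no better than $(\log(N)/T)^\gamma$, up to logarithms, with $\gamma<1/2$. For $N\ge T^2$, $\log N=T^{o(1)}$ and a wide enough range of innovation variances, this holds for all tuning parameters at once, and support recovery fails as well.
- The exponent $\gamma$ is attained by the LASSO on every model whose graph grows at rate at most $r$, a class that contains our example.

For the SCAD and MCP, these statements concern stationary points in a spectral ball on which the criterion is convex. The lower bounds apply to the method, not to the estimation problem. They are compatible with the corollaries of Poignard and Asai (2021), and they show that $k_0$ cannot be replaced there by the number of non-zero SVAR parameters. We do not treat their other Bregman losses, which require an invertible sample covariance, nor the D-trace loss.

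Section 2 defines the models and the losses. Section 3 states the results, and Section 4 gives the construction. Intermediary results are in Section 5 and proofs in Section 6.

**Notations.** We write $\|M\|_s$, $\|M\|_F$, $\|M\|_\infty$ and $\|M\|_{\max}$ for the spectral norm, the Frobenius norm, the largest absolute row sum and the largest absolute entry of a matrix $M$. We set $|M|_1=\sum_{i,j}|M_{ij}|$ and $\langle M,M'\rangle=\mathrm{tr}(M^\top M')$. The vectors $e_i$ form the canonical basis, and $\psi(x)=x-1-\log x$. Throughout, $N\ge3$ and
$$\xi=\sqrt{\log(N)/T}\le1 .$$
The positive constants $c,C$ may change from line to line.

## 2 High Dimensional VAR

We observe $Y_0,\dots,Y_T$ from the stationary process
$$Y_t=AY_{t-1}+u_t,\qquad u_t\ \text{i.i.d.}\ \mathcal N(0,\Sigma_u).$$
Let $\Gamma=\mathrm{Var}(Y_t)$, $X_t=(Y_{t-1}^\top,Y_t^\top)^\top$ and $\Sigma_x=\mathrm{Var}(X_t)$. Factorizing the density of $X_t$ gives
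$$\Theta_0=\Sigma_x^{-1}=\begin{pmatrix}\Gamma^{-1}+A^\top\Sigma_u^{-1}A&-A^\top\Sigma_u^{-1}\\-\Sigma_u^{-1}A&\Sigma_u^{-1}\end{pmatrix}.\tag{1}$$
The last $N$ rows carry the SVAR parameters. The upper left block is the nuisance.

**Assumption 1.** *For an integer $r\ge2$, $\rho\in(0,1)$ and $\kappa\ge1$:*

*(i) $\Sigma_u$ is diagonal with entries in $[1,\kappa]$;*

*(ii) every row and column of $A$ has at most $r$ non-zero entries;*

*(iii) $\|A\|_s\le\rho$ and $\|\Sigma_u^{-1/2}A\Sigma_u^{1/2}\|_s\le\rho$.*

The structural form thus has no contemporaneous effects, and the process is geometrically mixing uniformly in $N$. Moreover,
$$I\preceq\Gamma\preceq\frac{\kappa}{1-\rho^2}I,\qquad\|\Theta_0\|_s\le3,\qquad\|\Sigma_x\|_s\le\frac{2\kappa}{1-\rho^2},\qquad\|A\|_\infty\le\rho\sqrt r .$$

Join the series $i$ and $j$ by an edge when $A_{ij}\ne0$ or $A_{ji}\neq0$.

**Assumption 2.** *For some $g>1$ and all $k\ge0$, at most $24g^k$ series lie within graph distance $k$ of any given series.*

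Assumption 1 implies Assumption 2 with $g=2r$. The constant 24 may be replaced by any larger one.

An estimator $\widehat\Theta\succ0$, partitioned as in (1), yields the innovation precision $\widehat\Theta_{22}$ and the transition matrix $\widehat A=-\widehat\Theta_{22}^{-1}\widehat\Theta_{21}$. We use two losses:
$$\mathcal E=\frac1N\|\widehat A-A\|_F^2,$$
$$\mathcal K=\frac1{2N}\Big\{\mathrm{tr}(\widehat\Theta_{22}\Sigma_u)-\log\det(\widehat\Theta_{22}\Sigma_u)-N+\mathrm{tr}\big(\widehat\Theta_{22}(\widehat A-A)\Gamma(\widehat A-A)^\top\big)\Big\}.\tag{2}$$
Since $\Gamma\succeq I$, the loss $\mathcal E$ is a lower bound for the excess mean squared forecast error per series. The loss $\mathcal K$ is the Kullback–Leibler divergence per series between the true and fitted one-step forecast densities, averaged over the stationary law. Neither involves $\widehat\Theta_{11}$.

## 3 SVAR inference through penalized precision matrix

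### 3.1 Framework

Let $\widehat S=T^{-1}\sum_{t=1}^TX_tX_t^\top$. The Stein's loss program of Poignard and Asai (2021), their equation (5) with $\eta=1$, is
$$\min_{\Theta\succ0,\ |\Theta|_1\le R}\Big\{\mathrm{tr}(\widehat S\Theta)-\log\det\Theta+\sum_{i,j}p(\lambda_T,\Theta_{ij})\Big\},\tag{3}$$
where we allow $R=\infty$. The even penalty satisfies $\max(0,\lambda_T-\mu x)\le\partial_xp(\lambda_T,x)\le\lambda_T$ for $x>0$. Here $\mu=0$ for the LASSO, $\mu=1/(b_{\rm scad}-1)$ for the SCAD and $\mu=1/b_{\rm mcp}$ for the MCP. We treat all penalties and tunings together through their optimality conditions.

**Definition 1.** *Let $\lambda\ge0$. A matrix $\widehat\Theta\succ0$ is a $\lambda$-solution if, for some $\mu\ge0$ with $\mu\max(\|\widehat\Theta\|_s,4)^2\le1$, the matrix $W=\widehat\Theta^{-1}-\widehat S$ satisfies*
$$\|W\|_{\max}\le\lambda,\qquad W_{ij}\widehat\Theta_{ij}\ge\lambda|\widehat\Theta_{ij}|-\mu\widehat\Theta_{ij}^2\quad(i\ne j).\tag{4}$$

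Every stationary point of (3) satisfies (4) with $\lambda=\lambda_T+\nu$, where $\nu\ge0$ is the Lagrange multiplier of the constraint $|\Theta|_1\le R$. This remains true if the diagonal is not penalized. Hence every LASSO solution is a $\lambda$-solution.

For the SCAD and MCP with $\mu\le1/16$, so is every stationary point with $\|\widehat\Theta\|_s\le\mu^{-1/2}$. The criterion is convex on this ball, which is the type of restriction used by Loh and Wainwright (2017). The ball contains all matrices within spectral distance one of $\Theta_0$. The simulations of Poignard and Asai (2021) all have $\mu\le1/20$.

### 3.2 Error bounds

We begin with the case in which the nuisance block does no harm.

**Theorem 3.1.** *Suppose Assumption 1 holds and $\|A\|_\infty\le\beta<1$. There are constants $c_1,C_1,C_2$, depending on $(r,\rho,\kappa,\beta)$, such that with probability at least $1-1/N$ every $\lambda$-solution with $C_1\xi\le\lambda\le c_1$ satisfies*
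$$\|\widehat A-A\|_\infty+\|\widehat\Theta_{22}-\Sigma_u^{-1}\|_\infty\le C_2\lambda,\qquad\max(\mathcal E,\mathcal K)\le C_2\lambda^2 .$$

**Remark.** The theorem needs no sparsity of $\Theta_0$, no incoherence condition and no minimum signal condition. A sample size of order $\log N$ suffices. It applies to every model of Assumption 1 when $r\rho^2<1$.

Our main result shows that the bound $\beta<1$ cannot be relaxed to any bound larger than one. Define
$$\gamma(g,\rho)=\frac{\log(\rho^{-2})}{\log(g\rho^{-2})},$$
which is smaller than $1/2$ exactly when $g\rho^2>1$.

**Theorem 3.2.** *Fix a power of two $r\ge2$, $\rho\in(0,1)$ with $r\rho^2>1$, and $\kappa\ge1$. Put $\gamma=\gamma(r,\rho)$. Let $T,N\to\infty$ with $\xi\to0$ and $N/\log^2T\to\infty$. There are constants $c_3,C_3$ depending on $(r,\rho)$ and, for all large $T$, a model satisfying Assumptions 1 and 2 with $g=r$, for which the following hold.*

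*(i) With probability at least $1-1/N$, every $\lambda$-solution with $\lambda\ge C_3\sqrt\kappa\,\xi$ satisfies*
$$\min(\mathcal E,\mathcal K)\ge\frac{c_3}{\log^2T}\min\Big\{\xi^{2\gamma},\frac{N\xi^2}{\log^2T}\Big\},\qquad\|\widehat A-A\|_F^2\ge\frac{c_3\,k_0\,\xi^2}{\log^2T},$$
*where $k_0$ is the number of non-zero entries of $\Theta_0$.*

*(ii) Suppose also that $\kappa\ge(14C_3)^2$, $N\ge T^2$ and $\log N=T^{o(1)}$. With probability tending to one, every $\lambda$-solution with $\lambda\ge0$ satisfies*
$$\mathcal K\ge c_3\,\xi^{2\gamma}/\log^2T .$$

**Remark.** (i) Both statements hold for all solutions on a single event. The penalty, $\lambda_T$ and $R$ may therefore depend on the data and on the true model.

(ii) Part (i) allows $\Sigma_u=I$ and $T\gg N$. For $N\le T^{1-\gamma}$, it says that the estimator gains at most logarithmic factors over the order $N/T$ of unpenalized least squares.

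(iii) Corollary 3.3 of Poignard and Asai (2021) bounds $\|\widehat\Theta-\Theta_0\|_F^2$ by a multiple of $k_0\lambda_T^2$. In our example this order is reached, up to $\log^2T$, by the transition matrix alone, although that matrix has at most $rN$ non-zero entries.

The exponent in Theorem 3.2 is the right one.

**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold with $g\rho^2>1$. There are constants $c_4,C_4,C_5$, depending on $(r,g,\rho,\kappa)$, such that with probability at least $1-1/N$ the LASSO solution of (3) with $R=\infty$ and $C_4\xi\le\lambda_T\le c_4$ satisfies*
$$\mathcal K\le C_5\,\lambda_T^{2\gamma(g,\rho)} .$$

Let $\mathcal K^*$ be the infimum of $\mathcal K$ over all $\lambda\ge0$ and all $\lambda$-solutions, that is, the loss under oracle tuning. Let $\mathcal R_T$ be the supremum of the median of $\mathcal K^*$ over the models satisfying Assumptions 1 and 2 with $g=r$.

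**Corollary 3.4.** *Let $r\ge2$ be a power of two, let $\kappa$ exceed a constant depending on $(r,\rho)$, and let $N=\lceil T^b\rceil$ with $b\ge2$ fixed. Then*
$$\mathcal R_T=\begin{cases}T^{-1+o(1)}&\text{if }r\rho^2<1,\\ T^{-\gamma(r,\rho)+o(1)}&\text{if }r\rho^2>1.\end{cases}$$

**Remark.** (i) The exponent jumps from $1$ to $1/2$ at the threshold, and it tends to zero as $\rho\to1$ or $r\to\infty$. With two coefficients per equation, it equals $1$ at $\rho=0.70$, about $0.49$ at $\rho=0.72$ and about $0.23$ at $\rho=0.90$.

(ii) Without Assumption 2, Theorems 3.2 and 3.3 place the exponent for $r\rho^2>1$ between $\gamma(2r,\rho)$ and $\gamma(r,\rho)$. We leave its exact value open in that case, as well as the critical case $r\rho^2=1$.

If $r$ grows like an arbitrarily small power of $T$, consistency itself is lost.

**Corollary 3.5.** *There is a numerical constant $C_6$ with the following property. Fix $a>0$, let $N\ge T$, and let $\lambda_T\to0$ be deterministic with $\lambda_T\ge C_6\xi$. For all large $T$ there is a model satisfying Assumption 1 with $\kappa=1$, $\rho=1/2$ and $r\le T^a$ such that, with probability at least $1-1/N$, every $\lambda_T$-solution satisfies $\min(\mathcal E,\mathcal K)\ge c(a)>0$.*

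### 3.3 Support recovery

Poignard and Asai (2021) dispense with incoherence for the SCAD and MCP by assuming that all non-zero entries of $\Theta_0$ are large enough. The next result shows that this minimum signal condition cannot be imposed on the SVAR parameters only.

**Corollary 3.6.** *Under the conditions of Theorem 3.2(ii), all non-zero entries of $A$ in the model of that theorem exceed a positive constant $c(r,\rho)$ in absolute value. Yet, with probability tending to one, there is no $\lambda\ge0$ and no $\lambda$-solution whose last $N$ rows have the same support as those of $\Theta_0$.*

## 4 A least favourable model

Let $H$ be the symmetric Sylvester–Hadamard matrix of order $r$, divided by $\sqrt r$. For $L\ge1$ and $n$ a multiple of $r^{2L}$, set
$$H_l=I_{r^{l-1}}\otimes H\otimes I_{n/r^l},\qquad l=1,\dots,2L.$$
These matrices are symmetric, orthogonal and commuting. The non-zero entries of a product of $k$ distinct ones equal $\pm r^{-k/2}$.

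Take $\tau>0$ such that
$$\epsilon:=\tau r^L\le\rho^{2L+2}/2,\tag{5}$$
and put $w^2=\epsilon\rho^{-2L}\le\rho^2/2$. The component $\mathcal C(L,\tau)$ consists of $2L+4$ blocks of $n$ series:
$$\begin{aligned}
&\mathbf z_t=\mathbf u,\qquad \mathbf a^0_t=w\mathbf z_{t-1}+\mathbf u,\qquad\mathbf b^0_t=w\mathbf z_{t-1}+\mathbf u,\\
&\mathbf a^l_t=\rho H_{2l-1}\mathbf a^{l-1}_{t-1}+\mathbf u,\qquad\mathbf b^l_t=\rho H_{2l}\mathbf b^{l-1}_{t-1}+\mathbf u\qquad(1\le l\le L),\\
&\mathbf c_t=\rho H_1\mathbf b^L_{t-1}+\mathbf u .
\end{aligned}$$
Each $\mathbf u$ stands for a separate $\mathcal N(0,I_n)$ innovation.

Give depth $0$ to $\mathbf z$, depth $l+1$ to $\mathbf a^l$ and $\mathbf b^l$, and depth $L+2$ to $\mathbf c$. Blocks with different values of time minus depth depend on disjoint sets of innovations. Hence the triple
$$(\mathbf a,\mathbf b,\mathbf c)=(\mathbf a^L_{t-1},\mathbf b^L_{t-1},\mathbf c_t)$$
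is independent of the other coordinates of $X_t$. With $V=H_1\cdots H_{2L}$ and $U=H_1V=H_2\cdots H_{2L}$, the recursions give
$$\mathrm{Var}(\mathbf a)=\mathrm{Var}(\mathbf b)=\sigma^2I,\qquad\mathrm{Cov}(\mathbf b,\mathbf a)=\epsilon V,\qquad\mathrm{Cov}(\mathbf c,\mathbf a)=\rho\epsilon U,\tag{6}$$
for some $\sigma^2\in[1,(1-\rho^2)^{-1}]$.

The non-zero entries of $\mathrm{Cov}(\mathbf b,\mathbf a)$ are $\pm\tau$. Those of $\mathrm{Cov}(\mathbf c,\mathbf a)$ are $\pm\rho\sqrt r\,\tau$, because the last equation undoes one Hadamard factor. When $r\rho^2>1$, a penalty level between these two values hides the correlation between $\mathbf a$ and $\mathbf b$ but not the one that it induces between $\mathbf a$ and $\mathbf c$. The estimator then fits an effect of $\mathbf a$ on $\mathbf c$ that does not exist. Lemma 5.4 quantifies this.

We also use the weak link $\mathcal W(\tau)$. It has two blocks of $n$ series, $\mathbf x_t=\mathbf u$ and $\mathbf y_t=\tau\mathbf x_{t-1}+\mathbf u$.

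The model of Theorem 3.2 has three kinds of independent parts:

- components $\mathcal C(L,\tau)$ for a geometric grid of values of $\tau$, which defeat moderate values of $\lambda$;
- one weak link, which defeats large values;
- white noises of variance $\kappa$, which defeat small values.

## 5 Technical appendix

The first lemma is a standard concentration bound. Let $s_i$ be the innovation variance of the series to which coordinate $i$ of $X_t$ belongs.

**Lemma 5.1.** *Under Assumption 1, there is $C_0=C_0(\rho)\ge1$ such that, with probability at least $1-1/N$,*
$$|\widehat S_{ij}-\Sigma_{x,ij}|\le C_0\sqrt{s_is_j}\,\xi\quad\text{for all }i,j.$$

The second lets us avoid any bound on the spectral norm of a LASSO solution.

**Lemma 5.2.** *Let $\Theta,\Theta'\succ0$ and $J=\langle\Theta'^{-1}-\Theta^{-1},\Theta-\Theta'\rangle$. Then $\|\Theta-\Theta'\|_F^2\le\|\Theta\|_s\|\Theta'\|_sJ$. Moreover, for every matrix $M$,*
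$$\max\Big\{\frac{|\langle M,\Theta-\Theta'\rangle|}{\|\Theta'\|_s},\frac{|\langle M,\Theta^{-1}-\Theta'^{-1}\rangle|}{\|\Theta'^{-1}\|_s}\Big\}\le\|M\|_F\sqrt J+\|M\|_sJ .$$

The third extends the screening rule of Witten, Friedman and Simon (2011) and Mazumder and Hastie (2012) to $\lambda$-solutions.

**Lemma 5.3.** *Let $\widehat\Theta$ be a $\lambda$-solution and $G$ a set of coordinates with $|\widehat S_{ij}|<\lambda$ for all $i\in G$, $j\notin G$. Then $\widehat\Theta_{GG^c}=0$, and $\widehat\Theta_{GG}$ is a $\lambda$-solution for $\widehat S_{GG}$.*

The next two lemmas are the core of the lower bound.

**Lemma 5.4.** *Let $\delta\in(0,1]$ with $(1+\delta)^3\le\rho\sqrt r$. There are $L_*\ge1$ and $c>0$, depending only on $(\rho,\delta)$, with the following property. Suppose the model satisfies Assumption 1 and contains an independent component $\mathcal C(L,\tau)$ with $L\ge L_*$. Suppose $|\widehat S_{ij}-\Sigma_{x,ij}|\le\delta\tau/2$ whenever $i$ is a coordinate of its triple $(\mathbf a,\mathbf b,\mathbf c)$. Then every $\lambda$-solution with $(1+\delta)\tau\le\lambda\le(1+\delta)^2\tau$ satisfies*
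$$\widehat\Theta_{\mathbf{ca}}\ne0,\qquad\min(\mathcal E,\mathcal K)\ge c\,n\epsilon^2/N.$$

**Lemma 5.5.** *Suppose Assumption 1 holds, $T\to\infty$, $N\ge T^2$ and $\log N=T^{o(1)}$. Suppose at least $N/2$ series are independent white noises of variance $\kappa$, with zero rows and columns in $A$. With probability tending to one, every $\lambda$-solution with $\lambda\le\kappa\xi/14$ satisfies $\mathcal K\ge c/\log^2N$, for a numerical constant $c$. In addition, the row of $\widehat\Theta$ indexed by the current value of one of these series has a non-zero off-diagonal entry.*

The last lemma expands $\Gamma^{-1}$ in local terms that decay at the rate $\rho^2$. Its proof uses the Eneström–Kakeya argument, for a matrix version of which see Dirr and Wimmer (2007).

**Lemma 5.6.** *Under Assumption 1,*
$$\Gamma^{-1}=(1-\rho^2)\,\Sigma_u^{-1/2}\Big(\sum_{l\ge0}\rho^{2l}K_l\Big)\Sigma_u^{-1/2},$$
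*where $K_l$ is symmetric, $\|K_l\|_s\le2$, and $(K_l)_{ij}=0$ whenever the graph distance between $i$ and $j$ exceeds $2l$.*

## 6 Proofs

**Proof of Lemma 5.1.** The process $\Sigma_u^{-1/2}Y_t$ has standard Gaussian innovations and a transition matrix of norm at most $\rho$. The covariance matrix of its path from time $0$ to $T$ therefore has norm at most $(1-\rho)^{-2}$. Hence $T\widehat S_{ij}/\sqrt{s_is_j}=Z^\top MZ$, with $Z$ standard Gaussian, $\|M\|_s\le(1-\rho)^{-2}$ and $\|M\|_F\le\sqrt T(1-\rho)^{-2}$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathbb P(|Z^\top MZ-\mathrm{tr}M|>x)\le2\exp\{-c\min(x^2/\|M\|_F^2,\ x/\|M\|_s)\}.$$
Take $x=C_0T\xi$ with $C_0$ large, and apply a union bound over the $4N^2$ entries. □

**Proof of Lemma 5.2.** The first claim follows from $J=\|\Theta'^{-1/2}(\Theta-\Theta')\Theta^{-1/2}\|_F^2$.

Let $(x_i,q_i)$ be the eigenpairs of $\Theta'^{-1/2}\Theta\Theta'^{-1/2}$. Then $J=\sum_i\phi(x_i)$, where $\phi(x)=(x-1)^2/x=\phi(1/x)$. For all $x>0$ we have $|x-1|\le\sqrt{\phi(x)}+\phi(x)$. This is clear for $x\le1$, and for $x>1$ it follows from $x^{-1/2}\ge x^{-1}$. Now
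$$\langle M,\Theta-\Theta'\rangle=\sum_im_i(x_i-1),\qquad m_i=q_i^\top\Theta'^{1/2}M\Theta'^{1/2}q_i .$$
Since $\max_i|m_i|\le\|\Theta'\|_s\|M\|_s$ and $\sum_im_i^2\le\|\Theta'\|_s^2\|M\|_F^2$, the Cauchy–Schwarz inequality bounds the first ratio. Replacing $(\Theta,\Theta')$ by their inverses leaves $J$ unchanged and bounds the second. □

**Proof of Lemma 5.3.** Let $O$ be the part of $\widehat\Theta$ in the blocks $GG^c$ and $G^cG$. The matrix $\Theta'=\widehat\Theta-2O$ is obtained by changing the signs of the coordinates in $G$, and so is its inverse. For the pair $(\widehat\Theta,\Theta')$ we thus have $J=-4\langle\widehat\Theta^{-1},O\rangle$. Lemma 5.2 gives
$$\langle\widehat\Theta^{-1},O\rangle\le-\|O\|_F^2/\|\widehat\Theta\|_s^2\le-\mu\|O\|_F^2.$$
On the other hand, (4) gives
$$\langle\widehat\Theta^{-1},O\rangle\ge\sum_{i,j}(\lambda-|\widehat S_{ij}|)|O_{ij}|-\mu\|O\|_F^2.$$
Hence $O=0$. The inverse is then block diagonal too, and (4) restricts to $G$. □

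**Proof of Lemma 5.4.** The triple is independent of the other coordinates and $\delta\tau/2<\lambda$, so Lemma 5.3 applies to it. Until the last step, all matrices are restricted to the triple. Let $\Sigma^\flat$ be its covariance matrix with $\epsilon$ set to zero in (6), so that
$$\Theta^\flat=(\Sigma^\flat)^{-1}=\begin{pmatrix}\sigma^{-2}I&0&0\\0&(\sigma^{-2}+\rho^2)I&-\rho H_1\\0&-\rho H_1&I\end{pmatrix},\qquad\|\Theta^\flat\|_s\le3,\qquad\|\Sigma^\flat\|_s\le\frac2{1-\rho^2}.$$
Put $\Delta=\widehat\Theta-\Theta^\flat$, $J=\langle\Sigma^\flat-\widehat\Theta^{-1},\Delta\rangle$ and $\beta=\rho\sqrt r$. Constants depend only on $(\rho,\delta)$.

*Step 1: $J$ is large.* Where $U_{ij}\ne0$, we have $\rho\epsilon|U_{ij}|=\beta\tau$. Since $\beta\ge(1+\delta)^3$,
$$\mathrm{sign}(U_{ij})\,\big((\widehat\Theta^{-1})_{\mathbf{ca}}\big)_{ij}\ge\beta\tau-\frac{\delta\tau}2-(1+\delta)^2\tau\ge\beta\tau\Big(1-\frac{1+\delta/2}{1+\delta}\Big)\ge\frac{\delta\rho\epsilon}4|U_{ij}| .$$
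Summing gives $\langle U,(\widehat\Theta^{-1})_{\mathbf{ca}}\rangle\ge\delta\rho\epsilon n/4$. As $\Sigma^\flat_{\mathbf{ca}}=0$, Lemma 5.2 yields $n\epsilon\le C(\sqrt{nJ}+J)$. Since $\epsilon\le1$,
$$J\ge c\,n\epsilon^2 .\tag{7}$$

*Step 2: the block $\mathbf{ca}$ accounts for $J$.* Let $E$ be $\widehat S-\Sigma^\flat$ with $\rho\epsilon U$ subtracted from the block $\mathbf{ca}$ and its transpose from the block $\mathbf{ac}$. By (6), $\|E\|_{\max}\le\tau+\delta\tau/2\le\lambda$, and
$$J=-\langle E+W,\Delta\rangle-2\rho\epsilon\langle U,\widehat\Theta_{\mathbf{ca}}\rangle .$$
Let $\mathcal S$ be the support of $\Theta^\flat$. Outside $\mathcal S$ we have $\Delta_{ij}=\widehat\Theta_{ij}$, so (4) gives $-(E_{ij}+W_{ij})\Delta_{ij}\le\mu\Delta_{ij}^2$. On $\mathcal S$ the same quantity is at most $2\lambda|\Delta_{ij}|$. Therefore
$$J\le\mu\|\Delta\|_F^2+2\lambda|\Delta_{\mathcal S}|_1-2\rho\epsilon\langle U,\widehat\Theta_{\mathbf{ca}}\rangle .$$
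By Lemma 5.2 and Definition 1, the first term is at most $3\mu\|\widehat\Theta\|_sJ\le3J/4$.

For the second term, apply Lemma 5.2 to the sign matrix of $\Delta_{\mathcal S}$, which has at most $r+1$ non-zero entries per row and column. With (7), this gives
$$2\lambda|\Delta_{\mathcal S}|_1\le Cr\tau(\sqrt{nJ}+J)\le Cr\tau J/\epsilon=Cr^{1-L}J .$$
Choose $L_*$ so that $C2^{1-L_*}\le1/8$ and $\rho^{2L_*}\le1/480$. Then $\epsilon\le1/480$ by (5), and
$$-\langle U,\widehat\Theta_{\mathbf{ca}}\rangle\ge J/(16\epsilon)>0.\tag{8}$$

*Step 3: from $\widehat\Theta_{\mathbf{ca}}$ to the losses.* Let $\Pi$ be the spectral projector of $\widehat\Theta_{\mathbf{cc}}$ on the eigenvalues larger than 2, and let $k$ be its rank. By Lemma 5.2,
$$k\le\langle\Pi,\widehat\Theta_{\mathbf{cc}}-I\rangle\le3(\sqrt{kJ}+J),$$
so that $k\le15J$. The same lemma gives
$$|\langle\Pi U,\widehat\Theta_{\mathbf{ca}}\rangle|\le3(\sqrt{kJ}+J)\le15J\le J/(32\epsilon).$$
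Together with (8) and (7), this implies
$$\sqrt n\,\|(I-\Pi)\widehat\Theta_{\mathbf{ca}}\|_F\ge|\langle(I-\Pi)U,\widehat\Theta_{\mathbf{ca}}\rangle|\ge J/(32\epsilon)\ge c\,n\epsilon .$$
By block diagonality, $\widehat A_{\mathbf{ca}}=-\widehat\Theta_{\mathbf{cc}}^{-1}\widehat\Theta_{\mathbf{ca}}$, whereas $A_{\mathbf{ca}}=0$. Using $\Gamma\succeq I$ in (2), we conclude that
$$N\mathcal E\ge\|\widehat\Theta_{\mathbf{cc}}^{-1}\widehat\Theta_{\mathbf{ca}}\|_F^2\ge\tfrac14\|(I-\Pi)\widehat\Theta_{\mathbf{ca}}\|_F^2,\qquad2N\mathcal K\ge\|\widehat\Theta_{\mathbf{cc}}^{-1/2}\widehat\Theta_{\mathbf{ca}}\|_F^2\ge\tfrac12\|(I-\Pi)\widehat\Theta_{\mathbf{ca}}\|_F^2 .\qquad\square$$

**Proof of Lemma 5.5.** We show that a small penalty overfits the white noises, so that their fitted innovation variances are too small. Take two disjoint sets $\mathcal P,\mathcal Q$ of $q=\lfloor N/4\rfloor$ coordinates of $Y_t$ among the white noises. Their data vectors, divided by $\sqrt\kappa$, are independent $Z_i\sim\mathcal N(0,I_T)$. Put $S_{ij}=Z_i^\top Z_j/T=\widehat S_{ij}/\kappa$ and
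$$\zeta^2=\frac{\log N}{12},\qquad\alpha=\zeta^{-2},\qquad h=\frac{\alpha\sqrt T}{\zeta},\qquad\lambda'=\frac{\zeta}{4\sqrt T},\qquad f(x)=e^{-\zeta^2/2}\sinh(\zeta x).$$
Then $\lambda\le\kappa\lambda'$ and $\lambda'=o(\alpha)$. For standard normal variables $x,x'$ with correlation $\varrho$, direct computation gives
$$\mathbb E\,xf(x)=\zeta,\qquad\mathbb E|f(x)|\le1,\qquad\mathbb Ef(x)^4\le e^{6\zeta^2}=\sqrt N,\qquad\mathbb Ef(x)f(x')=\sinh(\zeta^2\varrho).$$

For $j\in\mathcal Q$, define
$$v_j=\frac hq\sum_{i\in\mathcal P}f(x_{ij})e_i,\qquad x_{ij}=\frac{Z_i^\top Z_j}{\|Z_i\|_2}.$$
By the Cauchy–Schwarz inequality, $1/\widehat\Theta_{jj}\le(e_j-v_j)^\top\widehat\Theta^{-1}(e_j-v_j)$. Write $\mathrm{av}$ for the average over $j\in\mathcal Q$. Since $\|W\|_{\max}\le\kappa\lambda'$,
$$\mathrm{av}\frac1{\kappa\widehat\Theta_{jj}}\le F_0-2F_1+F_2+\lambda'(1+2F_3+F_4),\tag{9}$$
where
$$F_0=\mathrm{av}\,S_{jj},\quad F_1=\mathrm{av}\,e_j^\top Sv_j,\quad F_2=\mathrm{av}\,v_j^\top Sv_j,\quad F_3=\mathrm{av}\|v_j\|_1,\quad F_4=|\mathrm{av}\,v_jv_j^\top|_1 .$$
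The right side of (9) does not depend on $\lambda$ or on the solution.

*The terms $F_0$, $F_1$ and $F_3$.* Clearly $F_0=1+O_p((qT)^{-1/2})=1+o_p(\alpha)$. Conditionally on $(Z_i)_{i\in\mathcal P}$, the terms indexed by $j$ are i.i.d. The $x_{ij}$ are then standard normal, with correlations $\varrho_{ii'}$ equal to the cosines between $Z_i$ and $Z_{i'}$.

Let $\bar z=q^{-1}\sum_{i\in\mathcal P}\|Z_i\|_2=\sqrt T(1+o_p(1))$. The conditional mean of $F_1$ is $h\zeta\bar z/T$. By Minkowski's inequality, its conditional standard deviation is at most $q^{-1/2}h\bar zT^{-1}(3\sqrt N)^{1/4}$. Thus $F_1=\alpha(1+o_p(1))$. Likewise, $F_3$ has conditional mean at most $h$ and conditional standard deviation at most $hq^{-1/2}N^{1/8}$. Hence $2\lambda'F_3\le\alpha/2+o_p(\alpha)$.

*The terms $F_2$ and $F_4$.* For $i\ne i'$, the cosine $\varrho=\varrho_{ii'}$ is independent of the norms and satisfies $\mathbb E\varrho^{2k}\le(2k-1)!!\,T^{-k}$. Therefore
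$$\mathbb E\sinh^2(\zeta^2\varrho)\le\tfrac12(e^{2\zeta^4/T}-1)=O(\zeta^4/T).$$
Also $\sinh(\zeta^2)/q=O(N^{-11/12})=O(1/T)$ and $N^{1/4}q^{-1/2}=O(T^{-1/2})$. Separating the terms with $i=i'$, we obtain
$$\mathbb EF_2\le h^2\{\sinh(\zeta^2)/q+\mathbb E\varrho\sinh(\zeta^2\varrho)\}=O(h^2\zeta^2/T)=O(\alpha^2),$$
$$\lambda'\,\mathbb EF_4\le\lambda'h^2\{\sinh(\zeta^2)/q+\mathbb E|\sinh(\zeta^2\varrho)|+N^{1/4}q^{-1/2}\}=O(h^2\zeta^3/T)=O(\alpha/\zeta).$$
Both $F_2$ and $\lambda'F_4$ are non-negative, so they are $o_p(\alpha)$.

*Conclusion.* The right side of (9) is at most $1-3\alpha/2+o_p(\alpha)$, and hence at most $1-\alpha$ with probability tending to one. On this event, $\mathrm{av}\,\kappa\widehat\Theta_{jj}\ge1+\alpha$ by the inequality between the arithmetic and harmonic means. Hadamard's determinant inequality in (2), followed by Jensen's inequality, gives
$$\mathcal K\ge\frac1{2N}\sum_{j\in\mathcal Q}\psi(\kappa\widehat\Theta_{jj})\ge\frac q{2N}\psi(1+\alpha)\ge\frac c{\log^2N}.$$
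Finally, suppose the rows $j\in\mathcal Q$ had no off-diagonal entries. Then $1/\widehat\Theta_{jj}=\widehat S_{jj}+W_{jj}$, and the left side of (9) would be at least $F_0-\lambda'=1-o_p(\alpha)$. This is a contradiction. □

**Proof of Lemma 5.6.** Let $B=\rho^{-1}\Sigma_u^{-1/2}A\Sigma_u^{1/2}$, which is a contraction, and let $G_l=B^l(B^l)^\top$. Then $\Sigma_u^{-1/2}\Gamma\Sigma_u^{-1/2}=\sum_l\rho^{2l}G_l$. For $l\ge1$, the matrices
$$D_l=G_{l-1}-G_l=B^{l-1}(I-BB^\top)(B^{l-1})^\top$$
are positive semi-definite, and $\sum_lD_l\preceq I$. For complex $|z|<1$,
$$(1-z)\sum_{l\ge0}z^lG_l=I-F(z),\qquad F(z)=\sum_{l\ge1}z^lD_l .$$
By the Cauchy–Schwarz inequality, $|y^*F(z)x|\le|z|(\sum_ly^*D_ly)^{1/2}(\sum_lx^*D_lx)^{1/2}$. Hence $\|F(z)\|_s\le|z|$, and $K(z)=(I-F(z))^{-1}=\sum_lz^lK_l$ is analytic in the unit disc. Taking $z=\rho^2$ gives the expansion.

The coefficients satisfy $K_0=I$ and $K_l=\sum_{k=1}^lD_kK_{l-k}$. They are real, and they have the stated support by induction. They are symmetric because $F(z)^\top=F(z)$.

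For a real unit vector $x$ and $y=K(z)x$, we have
$$\mathrm{Re}\,x^\top K(z)x=\mathrm{Re}\,y^*(I-F(z))^*y>0.$$
Carathéodory's lemma states that an analytic function on the disc with positive real part and value 1 at the origin has Taylor coefficients bounded by 2. Thus $|x^\top K_lx|\le2$, which gives $\|K_l\|_s\le2$. □

**Proof of Theorem 3.1.** We apply the cone argument of Bickel, Ritov and Tsybakov (2009) to each of the last $N$ columns. Work on the event of Lemma 5.1, and let $E=\widehat S-\Sigma_x$. With $C_1=4C_0\kappa/(1-\beta)$, we have $\|E\|_{\max}\le(1-\beta)\lambda/4$.

Fix $i>N$, and let $\theta=\Theta_0e_i$, with support $\mathcal S$. Let $\omega=\theta_i\le1$ and $v=\widehat\Theta e_i-\theta$. By (1), $|\mathcal S|\le r+1$, and the off-diagonal entries of $\theta$ have absolute sum at most $\omega\beta$. Since $\widehat\Theta^{-1}v=-(E+W)\theta$,
$$v^\top\widehat\Theta^{-1}v\le\omega\Big\{-v^\top We_i+\beta\lambda\|v\|_1+\tfrac{1-\beta}2\lambda\|v\|_1\Big\}.$$
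By (4), $-v^\top We_i\le2\lambda\|v_{\mathcal S}\|_1-\lambda\|v\|_1+\mu\|v\|_2^2$. Also $\mu\|v\|_2^2\le\mu\|\widehat\Theta\|_s\,v^\top\widehat\Theta^{-1}v\le\frac14v^\top\widehat\Theta^{-1}v$. Therefore
$$\tfrac34v^\top\widehat\Theta^{-1}v\le\omega\lambda\Big\{2\|v_{\mathcal S}\|_1-\tfrac{1-\beta}2\|v\|_1\Big\}.\tag{10}$$
The left side is non-negative, so $\|v\|_1\le4\sqrt{r+1}\,\|v\|_2/(1-\beta)$. For $\lambda\le(1-\beta)^2/(192(r+1))$, it follows that
$$v^\top\widehat\Theta^{-1}v\ge\tfrac13\|v\|_2^2-2\lambda\|v\|_1^2\ge\tfrac16\|v\|_2^2 .$$
Inserting this in (10) gives $\|v\|_2\le16\sqrt{r+1}\,\lambda$, and hence $\|v\|_1\le C\lambda$.

Thus $\|\widehat\Theta_{22}-\Sigma_u^{-1}\|_\infty$ and $\|\widehat\Theta_{21}+\Sigma_u^{-1}A\|_\infty$ are at most $C\lambda$. For $c_1$ small enough, $\|\widehat\Theta_{22}^{-1}\|_\infty\le2\kappa$. The identity
$$\widehat A-A=-\widehat\Theta_{22}^{-1}(\widehat\Theta_{21}+\widehat\Theta_{22}A)$$
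then gives $\|\widehat A-A\|_\infty\le C\lambda$. Finally, the eigenvalues of $\widehat\Theta_{22}\Sigma_u$ are $1+O(\lambda)$, so the bounds on $\mathcal E$ and $\mathcal K$ follow from their definitions. □

**Proof of Theorem 3.2.**

*Step 1: the model.* Let $\delta=\min\{1,(\rho\sqrt r)^{1/3}-1\}$, and let $L_*$ be given by Lemma 5.4. Set
$$\tau_*=\tfrac{\rho^2}2(\rho^2/r)^{L_*},\qquad\tau_j=(1+\delta)^j\,\frac{2C_0\sqrt\kappa\,\xi}{\delta},\qquad C_3=\frac{2(1+\delta)C_0}{\delta},$$
where $j\ge0$ ranges over the indices with $\tau_j\le\tau_*$. This set is not empty for large $T$. Since $\tau_j\ge\xi\ge T^{-1/2}$, there are $O(\log T)$ such indices, and (5) forces $L=O(\log T)$ for each of them.

Let $n$ be the largest power of $r^2$ not exceeding $N/(C\log^2T)$, for a large constant $C=C(r,\rho)$. Let $L_j$ be the largest $L$ with $r^{2L}\le n$ for which $(L,\tau_j)$ satisfies (5). For large $T$ we have $L_j\ge L_*$.

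The model consists of the components $\mathcal C(L_j,\tau_j)$ and the weak link $\mathcal W(\tau_*)$, all independent. For $C$ large enough they use at most $N/2$ series. The remaining series are independent white noises of variance $\kappa$.

*Step 2: the assumptions.* Each block has at most one parent block, so $A^\top A$ is diagonal. Its entries are $0$, $\rho^2$, $2w^2$ or $\tau_*^2$, all at most $\rho^2$. Every row and column of $A$ has at most $r$ non-zero entries, and $A$ commutes with $\Sigma_u$. This gives Assumption 1.

For Assumption 2, note that the blocks of a component form the path $\mathbf a^L,\dots,\mathbf a^0,\mathbf z,\mathbf b^0,\dots,\mathbf b^L,\mathbf c$. Write the indices within a block in base $r$. Crossing an edge of the path changes at most one digit, and the edge determines which one. A walk from a given series that covers a given interval of $m$ edges and ends in a given block therefore has at most $r^m$ possible endpoints.

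If the walk has at most $k$ steps, its first and last blocks lie within $k-m$ edges of the two ends of the interval, in one of the two orders. This leaves at most $2(k-m+1)^2$ choices of interval and last block. The number of series within distance $k$ is thus at most
$$\sum_{m=0}^k2(k-m+1)^2r^m\le2r^k\sum_{i\ge0}(i+1)^22^{-i}=24r^k .$$

*Step 3: the size of $\epsilon_j=\tau_jr^{L_j}$.* If $r^{2L_j}=n$, then $\epsilon_j^2\ge n\xi^2$. Otherwise (5) fails at $L_j+1$, so the source weight satisfies
$$w_j^2=\tau_j(r/\rho^2)^{L_j}>\rho^4/(2r).\tag{11}$$
In that case, $\rho^2=(\rho^2/r)^\gamma$ and (5) give $\rho^{2L_j}\ge\tau_j^\gamma$, so $\epsilon_j=w_j^2\rho^{2L_j}\ge c\,\xi^\gamma$. In both cases,
$$\epsilon_j^2\ge c\,\Lambda,\qquad\Lambda:=\min(\xi^{2\gamma},n\xi^2).$$

*Step 4: point (i).* Work on the event of Lemma 5.1. The sampling error is then at most $C_0\sqrt\kappa\,\xi=\delta\tau_0/2$ in every row of $\widehat S$ that does not belong to one of the added white noises. The intervals $[(1+\delta)\tau_j,(1+\delta)^2\tau_j]$ cover $[C_3\sqrt\kappa\,\xi,(1+\delta)\tau_*]$. For $\lambda$ in this range, Lemma 5.4 gives $\min(\mathcal E,\mathcal K)\ge cn\Lambda/N$.

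Now let $\lambda>(1+\delta)\tau_*$, and let $i$ be a coordinate of $\mathbf y_t$. For all $k\ne i$ we have $|\widehat S_{ik}|\le\tau_*+\delta\tau_0/2<\lambda$. By Lemma 5.3, row $i$ of $\widehat\Theta$ is zero off the diagonal, and the corresponding row of $\widehat A$ vanishes. This row contributes $\tau_*^2$ to $N\mathcal E$. To $2N\mathcal K$ it contributes
$$\psi(\widehat\Theta_{ii})+\widehat\Theta_{ii}\tau_*^2\ge\log(1+\tau_*^2).$$
Hence $\min(\mathcal E,\mathcal K)\ge cn/N\ge cn\Lambda/N$. Since $n\ge cN/\log^2T$, the first inequality of (i) follows.

For the second, $\Gamma$ is block diagonal, and its only non-diagonal blocks are those of the pairs $(\mathbf a^l,\mathbf b^l)$. In such a pair, the off-diagonal block of $\Gamma$, and hence that of $\Gamma^{-1}$, is a multiple of $H_1\cdots H_{2l}$, and the diagonal blocks are multiples of $I$. By (1), each row of $\Theta_0$ has at most $r^{2L_0}+r+1\le2r^{2L_0}$ non-zero entries.

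By (5), $r^{L_0}\le\tau_0^{\gamma-1}\le\xi^{\gamma-1}$, and also $r^{2L_0}\le n$. Thus $k_0\xi^2\le4N\Lambda$. The claim follows from $\|\widehat A-A\|_F^2\ge cn\Lambda$.

*Step 5: point (ii).* Here $\Lambda=\xi^{2\gamma}$ for large $T$, and $\kappa\xi/14\ge C_3\sqrt\kappa\,\xi$. The values of $\lambda$ not covered by (i) are therefore covered by Lemma 5.5. Its bound $c/\log^2N$ exceeds $\xi^{2\gamma}$ for large $T$. □

**Proof of Theorem 3.3.** Let $\gamma=\gamma(g,\rho)$ and
$$D(\Theta)=\mathrm{tr}(\Sigma_x\Theta)-\log\det(\Sigma_x\Theta)-2N.$$
By the chain rule for the Kullback–Leibler divergence, $2N\mathcal K\le D(\widehat\Theta)$. With $C_4=C_0\kappa$, the event of Lemma 5.1 gives $\|\widehat S-\Sigma_x\|_{\max}\le\lambda_T$. Comparing the criterion (3) at $\widehat\Theta$ and at any $\Theta^\circ\succ0$ then yields
$$D(\widehat\Theta)\le D(\Theta^\circ)+2\lambda_T|\Theta^\circ|_1 .\tag{12}$$

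Let $L$ be the smallest integer with $(\rho^2/g)^L\le\lambda_T$, so that $\rho^{2L}\le\lambda_T^\gamma$. Define $\Theta^\circ$ by (1), with the series of Lemma 5.6 for $\Gamma^{-1}$ truncated at $l=L$. Then $\|\Theta^\circ-\Theta_0\|_s\le2\rho^{2L+2}$. For $c_4$ small enough, $\Theta^\circ\succ0$ and $D(\Theta^\circ)\le CN\rho^{4L}$.

Each row of $K_l$ has Euclidean norm at most 2 and at most $24g^{2l}$ non-zero entries. Its absolute sum is thus at most $10g^l$. Since $g\rho^2>1$ and $\lambda_T<(\rho^2/g)^{L-1}$,
$$\lambda_T|\Theta^\circ|_1\le CN\lambda_T(g\rho^2)^L\le CN\rho^{4L}.$$
By (12), $\mathcal K\le C\rho^{4L}\le C\lambda_T^{2\gamma}$. □

**Proof of Corollary 3.4.** For $r\rho^2>1$, combine Theorem 3.2(ii) with Theorem 3.3 at $\lambda_T=C_4\xi$.

For $r\rho^2<1$, the upper bound is Theorem 3.1 with $\beta=\rho\sqrt r$, applied to the LASSO with $\lambda_T=C_1\xi$ and $R=\infty$. For the lower bound, take the weak link $\mathcal W(\xi)$ with $n=\lfloor N/4\rfloor$, and let the other series be white noises of variance $\kappa$. If $\lambda>(1+C_0\sqrt\kappa)\xi$, the weak link argument in Step 4 of the proof of Theorem 3.2 gives $\mathcal K\ge c\xi^2$. If $\kappa/14\ge1+C_0\sqrt\kappa$, Lemma 5.5 covers all smaller $\lambda$. □

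**Proof of Corollary 3.5.** Take $\delta=1$, $C_6=4C_0(1/2)$ and $\tau=\lambda_T/2$. Fix an integer $L\ge\max\{L_*,1/(2a)\}$, and let $r$ be the largest power of two satisfying (5). Then $r\to\infty$, so $\rho\sqrt r\ge8$ eventually, and $\epsilon\ge2^{-3L-3}$.

Since $\tau\ge T^{-1/2}$, (5) gives $r^{2L}\le2^{-4L-6}T$. Hence $r\le T^a$ and $(2L+4)r^{2L}\le N$. Use the single component $\mathcal C(L,\tau)$, with $n$ the largest multiple of $r^{2L}$ such that $(2L+4)n\le N$. Complete the model with white noises of variance one. Then $n\ge N/(4L+8)$. The constants of Lemma 5.4 do not depend on $r$, so Lemmas 5.1 and 5.4 give the claim. □

**Proof of Corollary 3.6.** When $N\ge T^2$, every pair $(L,\tau_j)$ satisfying (5) has $r^{2L}\le\tau_j^{-2}\le T<n$ for large $T$. Hence (11) holds for all $j$. The other non-zero entries of $A$ have absolute value $\rho/\sqrt r$ or $\tau_*$, which proves the first claim.

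For the second claim, we distinguish three ranges of $\lambda$.

- If $\lambda\le\kappa\xi/14$, Lemma 5.5 gives a false non-zero entry in the row of a white noise.
- If $C_3\sqrt\kappa\,\xi\le\lambda\le(1+\delta)\tau_*$, Lemma 5.4 gives $\widehat\Theta_{\mathbf{ca}}\ne0$ for some component, although this block of $\Theta_0$ vanishes.
- If $\lambda>(1+\delta)\tau_*$, the entries of the weak link are set to zero.

These ranges cover $[0,\infty)$. □
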